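# A Decidability Dichotomy for String Sequences with Filter and Write

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of string sequences of Hu, Chen, Rümmer, Song and Wu is undecidable in general and decidable for straight-line formulas. We determine how far the straight-line restriction can be dropped. Consider constraints with read, write, length and filter operations, linear integer arithmetic and arbitrary equalities, but no sequence concatenation. We show that satisfiability is PSPACE-complete if the permitted filter predicates form a β-acyclic hypergraph, and undecidable otherwise. In particular, any two filters give a decidable logic, whereas three filters can define multiplication. We then classify all 2048 fragments obtained by selecting operations of the theory, over alphabets with at least five letters: 39 are PSPACE-complete and the others are undecidable. This classification, unlike the dichotomy for filters, uses the recent undecidability of word equations with length constraints.

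## 1 Introduction

Programs that process text keep much of their data in arrays of strings, which they read, update, filter and compare. To reason about such programs, Hu et al. [13] introduced the logic $\mathsf{SeqStr}$ of string sequences. They showed that satisfiability is undecidable for the full logic and decidable for *straight-line* formulas, in which variables are defined at most once and without cyclic dependencies.

The straight-line restriction suits assignments, but it excludes a test that two computed arrays are equal. Such tests are harmless in the classical theory of arrays [20], so one may ask which part of $\mathsf{SeqStr}$ remains decidable in their presence. Concatenation together with length does not, by a recent theorem of Gambhir [12]. This leaves the core of the logic formed by read, write, length and filter. It has no concatenation and no conversion between strings and sequences. To our knowledge, neither the known undecidability results nor the known decidable fragments settle its status.

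*Contributions.* We show that the answer depends on how the filter predicates overlap (Theorem 1). View each predicate as a set of strings. If these sets form a β-acyclic hypergraph, satisfiability is PSPACE-complete. Otherwise it is undecidable. Thus:

- Any two filter predicates give a decidable logic. The three predicates $a+b$, $b+c$, $c+a$ do not.
- Any number of `startsWith` tests with constant arguments give a decidable logic, and so do `endsWith` tests. Two tests of each kind suffice for undecidability.

The decision procedure rests on a local-to-global principle. For acyclic predicates, once certain letter counts are fixed, each filtered view of the constraints can be solved separately by a finite automaton. The lower bound turns an arbitrary cycle of predicates into a definition of multiplication.

We then decide the status of every set of operations of $\mathsf{SeqStr}$ (Theorem 2, for alphabets with at least five letters). There are six maximal decidable sets and ten minimal undecidable ones. For six of the ten we reduce from [12].

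*Organization.* Section 2 gives the preliminaries and Section 3 a motivating example. Section 4 defines the fragments and states the results. Sections 5 and 6 prove the two halves of the dichotomy, and Section 7 proves the classification. Section 8 discusses related work and Section 9 concludes.

## 2 Preliminaries

**Words and projections.** For a word $w$ over $\Gamma$, let $|w|_a$ be the number of occurrences of $a$, and let $\Psi(w)=(|w|_a)_{a\in\Gamma}$. For $Q\subseteq\Gamma$, the projection $\pi_Q$ erases the letters outside $Q$, and $\vec v|_Q$ is the vector $\vec v$ with its coordinates outside $Q$ set to zero. Positions start at $0$. If $uw=wu$ and $u\ne\varepsilon$, then $w$ is a prefix of $uuu\cdots$.

**Automata.** A *cost-enriched finite automaton* (CEFA) [6] is an NFA whose transitions carry integer vectors. The *cost* of a run is the sum of these vectors.

**Definition 1 (Acyclic families).** A *cycle* in a family $\mathcal F$ of sets consists of $k\ge3$ distinct elements $a_1,\dots,a_k$ and sets $Q_1,\dots,Q_k\in\mathcal F$ such that
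$$Q_i\cap\{a_1,\dots,a_k\}=\{a_i,a_{i+1}\}\quad\text{for all } i,$$
with indices taken modulo $k$. The family is *acyclic* if it has no cycle.

This is Fagin's β-acyclicity [11]. We include a proof of the following standard facts.

**Lemma 1.** *Let $\mathcal F$ be an acyclic family of $m$ subsets of a set $U$, and let $\mathcal K$ be the closure of $\mathcal F\cup\{U\}$ under intersection. Then $\mathcal K$ is acyclic, and each member other than $U$ is $A\cap B$ for some $A,B\in\mathcal F$. In particular, $|\mathcal K|\le m^2+1$.*

*Proof.* The set $U$ lies on no cycle. Suppose that adding $A\cap B$ to an acyclic family containing $A$ and $B$ creates a cycle, with $Q_1=A\cap B$. We may assume $a_3\notin A$. Let $j\in[4,k+1]$ be least with $a_j\in A$, where $a_{k+1}=a_1$. Then $a_2,\dots,a_j$ and $Q_2,\dots,Q_{j-1},A$ form a cycle in the old family, a contradiction.

For $A,B,C\in\mathcal F$, the set $A\cap B\cap C$ equals one of the three pairwise intersections, since otherwise there is a cycle of length three. The second claim follows by induction. ∎

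## 3 Motivating Example

One way to delete an array entry is to blank it and then discard the blanks. The following JavaScript snippet tests whether deleting the first entry has the same effect as deleting the last.

```js
// precondition: x is nonempty and has no blank entry
y = x.with(0, "").filter(u => u !== "");
z = x.with(x.length - 1, "").filter(u => u !== "");
if (deepEqual(y, z)) { ... }
```

With $e=\Sigma\Sigma^*$, the path condition contains
$$\mathsf{filter}_e(x[0\to\varepsilon])=\mathsf{filter}_e(x[\mathsf{seqlen}(x)-1\to\varepsilon]).$$
This is not straight-line. Under the precondition, it says that all entries of $x$ are equal. Thus write and filter together can shift a sequence against itself. As there is only one predicate, our procedure applies.

A different phenomenon appears with three predicates:
$$\mathsf{filter}_{a+b}(x)=(a,b)\ \wedge\ \mathsf{filter}_{b+c}(x)=(b,c)\ \wedge\ \mathsf{filter}_{c+a}(x)=(c,a).$$
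The three views agree on all letter counts, and any two of them can be merged. Yet the formula is unsatisfiable. We shall show that acyclic predicates never interact in this way, and that every interaction of this kind, combined with shifts, gives undecidability.

## 4 Fragments of the Theory of String Sequences

Fix an alphabet $\Sigma$ with at least two letters. The logic $\mathsf{SeqStr}$ [13] has variables and constants for integers, strings over $\Sigma$, and finite sequences of strings. A formula is a conjunction of linear integer constraints, equalities between string terms or between sequence terms, and memberships of string terms in regular expressions. Integers are written in binary, and regular expressions use $+$, $\cdot$ and ${}^*$. The singleton sequence $(u)$ is always available.

There are eleven further *operations*. Let $x=(u_0,\dots,u_{n-1})$.

- $\mathsf{strcat}$ and $\mathsf{seqcat}$ are concatenation, and $\mathsf{strlen}$ and $\mathsf{seqlen}$ are length.
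- $\mathsf{nth}(x,i)$ is $u_i$ if $0\le i<n$, and is undefined otherwise.
- $\mathsf{write}$: the term $x[i\to u]$ replaces $u_i$ by $u$ if $0\le i<n$, and equals $x$ otherwise.
- $\mathsf{subseq}$: the term $x[i,j]$ consists of the $\min(j,n-i)$ elements starting at $i$. It is defined when $0\le i<n$ and $j\ge0$.
- $\mathsf{filter}_e(x)$ keeps the elements that match $e$.
- $\mathsf{join}_u(x)$ concatenates the elements, with the constant $u$ between them.
- $\mathsf{matchAll}_e(u)$ lists the successive leftmost-longest matches of $e$ in $u$. The operation $\mathsf{split}_e(u)$ lists the pieces before, between and after them.

An atom containing an undefined term is false. No straight-line restriction is imposed anywhere below.

**Definition 2.** For a family $\mathcal F$ of regular languages, $\mathsf{Arr}(\mathcal F)$ consists of the formulas that use only $\mathsf{nth}$, $\mathsf{write}$, $\mathsf{seqlen}$, filters whose languages belong to $\mathcal F$, and at most one of $\mathsf{strlen}$ and $\mathsf{strcat}$.

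**Theorem 1.** *Let $\mathcal F$ be a finite or infinite family of regular languages.*

1. *If $\mathcal F$ is acyclic, satisfiability of $\mathsf{Arr}(\mathcal F)$ is PSPACE-complete. A single polynomial-space algorithm works for all acyclic families.*
2. *If $\mathcal F$ has a cycle, satisfiability is undecidable, even for formulas that use only $\mathsf{write}$, $\mathsf{seqlen}$ and the filters of that cycle.*

**Example 1.** A family of two sets is acyclic. So is a family of intervals of a linear order: in a cycle, the interval joining the least element to its larger neighbour would contain the smaller neighbour. This covers all prefix tests, all suffix tests, and all tests that the length lies in a constant range, each class taken on its own. In contrast, $a\Sigma^*$, $\Sigma^*b$, $b\Sigma^*$, $\Sigma^*a$ form a cycle on $aa,ab,bb,ba$.

In the next theorem, an operation may be used with arbitrary regular expressions and separators.

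**Theorem 2.** *Let $|\Sigma|\ge5$, and let $O$ be a set of operations. Satisfiability of the formulas over $O$ is PSPACE-complete if $O\subseteq A\cup B$, where $A$ is $\{\mathsf{strlen}\}$ or $\{\mathsf{strcat}\}$, and $B$ is one of*
$$\{\mathsf{seqcat}\},\qquad\{\mathsf{nth},\mathsf{seqlen},\mathsf{write}\},\qquad\{\mathsf{nth},\mathsf{seqlen},\mathsf{filter}\}.$$
*It is undecidable otherwise.*

Hence $3\cdot13=39$ of the $2^{11}$ fragments are decidable. In both theorems, PSPACE-hardness already holds for the intersection of regular expressions [3].

## 5 The Decision Procedure

We prove Theorem 1(1). The idea is to study the constraints through one intersection of filters at a time. In such a view, every sequence equation that remains relates two words differing in at most one letter, so it can be checked synchronously. The solutions found in different views will usually disagree. The main step is to repair them.

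### 5.1 Merging projections

Call words $w_Q\in Q^*$, for $Q$ in a family $\mathcal H$, *compatible* if $\pi_{Q'}(w_Q)=\pi_Q(w_{Q'})$ for all $Q,Q'\in\mathcal H$. The next lemma is a reconstruction result of a kind that is classical in trace theory [7].

**Lemma 2.** *Let $\mathcal H$ be an acyclic family of subsets of a finite alphabet $P$, and let $\vec v\in\mathbb N^P$. Let $(w_Q)_{Q\in\mathcal H}$ be compatible words with $\Psi(w_Q)=\vec v|_Q$. Then some $w\in P^*$ satisfies $\Psi(w)=\vec v$ and $\pi_Q(w)=w_Q$ for all $Q\in\mathcal H$.*

*Proof.* We use induction on the sum of $\vec v$, the case $\vec v=0$ being trivial. For distinct letters with positive counts, write $a\prec b$ if some $w_Q$ contains both and its first $a$ precedes its first $b$. By compatibility, $\prec$ is asymmetric.

Suppose $a_1\prec\dots\prec a_k\prec a_1$ with $k$ minimal, and choose $Q_i\ni a_i,a_{i+1}$. Then $k\ge3$, and no $Q_i$ contains a third $a_j$. Indeed, for $k=3$ this would put all three letters in one word. For $k>3$ it would make two non-adjacent letters comparable, giving a shorter $\prec$-cycle. So we have a cycle in $\mathcal H$, a contradiction.

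Hence some letter $a$ with positive count is $\prec$-minimal. It is the first letter of every $w_Q$ with $a\in Q$. Remove it from these words, apply the induction hypothesis, and prepend $a$ to the result. ∎

### 5.2 From local solutions to global solutions

Let $\Gamma$ be a finite alphabet. Let $\mathcal K$ be a family of subsets of $\Gamma$ that contains $\Gamma$ and is closed under intersection. An *edit system* consists of finitely many word variables, a vector $\vec n_x\in\mathbb N^\Gamma$ for each variable $x$, and finitely many *edits*
$$(R,x,y,\vec v,c,d),\qquad R\in\mathcal K,\quad \vec v\in\mathbb N^\Gamma,\quad c,d\in\Gamma\cup\{\varepsilon\}.$$

For $P\in\mathcal K$, a *$P$-solution* is an assignment $\sigma$ of words over $P$ with two properties. First, $\Psi(\sigma(x))=\vec n_x|_P$ for every $x$. Second, for every edit with $R\supseteq P$ there are words $\alpha,\beta$ such that
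$$\sigma(x)=\alpha\,\pi_P(c)\,\beta,\qquad \sigma(y)=\alpha\,\pi_P(d)\,\beta,\qquad \Psi(\alpha)=\vec v|_P.\tag{1}$$

A *global solution* is an assignment $\sigma$ such that $\pi_P\circ\sigma$ is a $P$-solution for every $P\in\mathcal K$. Since (1) is preserved by projection, it suffices for this that $\sigma$ has the prescribed letter counts and that $\pi_R\circ\sigma$ satisfies each edit with first component $R$.

**Proposition 1.** *If $\mathcal K$ is acyclic, an edit system has a global solution iff it has a $P$-solution for every $P\in\mathcal K$.*

*Proof.* Assume that all the $P$-solutions exist. By induction on $|P|$, we construct $P$-solutions $\tau_P$ with $\pi_Q\circ\tau_P=\tau_Q$ whenever $Q\subseteq P$ and $Q\in\mathcal K$. Then $\tau_\Gamma$ is a global solution.

Fix $P$ and any $P$-solution $\sigma$. Let $\mathcal H=\{Q\in\mathcal K: Q\subsetneq P\}$. For each $x$, the words $\tau_Q(x)$, $Q\in\mathcal H$, are compatible, because $\pi_{Q'}\circ\tau_Q=\tau_{Q\cap Q'}$.

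*Segments.* Call a prefix $p$ of $\sigma(x)$ *good for $x$* if, for every $Q\in\mathcal H$, the word $\tau_Q(x)$ has a prefix $p_Q$ with $\Psi(p_Q)=\Psi(p)|_Q$. The empty prefix and the whole word are good. The words $p_Q$ are compatible, since $\pi_{Q'}(p_Q)$ and $\pi_Q(p_{Q'})$ are prefixes of $\tau_{Q\cap Q'}(x)$ of equal length.

Cut $\sigma(x)$ at *all* its good prefixes. If $p$ and $ps$ are consecutive good prefixes, write $(ps)_Q=p_Qs_Q$. The words $s_Q$ are compatible and satisfy $\Psi(s_Q)=\Psi(s)|_Q$. Call $(\Psi(s),(s_Q)_{Q\in\mathcal H})$ the *signature* of the segment $s$.

For each signature, fix one word given by Lemma 2. Obtain $\tau_P(x)$ by replacing each segment with the word fixed for its signature. Then $\tau_P(x)$ has the prescribed letter counts, and $\pi_Q(\tau_P(x))=\tau_Q(x)$ for all $Q\in\mathcal H$.

*Edits.* Consider an edit with $R\supseteq P$. Let $\alpha,\beta$ be as in (1), and put $c'=\pi_P(c)$ and $d'=\pi_P(d)$. Each $\tau_Q$ satisfies the same edit, so
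$$\tau_Q(x)=\alpha_Q\,\pi_Q(c)\,\beta_Q,\qquad\tau_Q(y)=\alpha_Q\,\pi_Q(d)\,\beta_Q,$$
where $\Psi(\alpha_Q)=\Psi(\alpha)|_Q$. The total letter counts give $\Psi(\beta_Q)=\Psi(\beta)|_Q$ as well. We deduce three facts.

- The prefixes $\alpha,\alpha c'$ are good for $x$, and $\alpha,\alpha d'$ are good for $y$.
- A prefix $p$ of $\alpha$ is good for $x$ iff every $\alpha_Q$ has a prefix with vector $\Psi(p)|_Q$. The same condition says that $p$ is good for $y$.
- For a prefix $p$ of $\beta$, the word $\alpha c'p$ is good for $x$ iff every $\beta_Q$ has a prefix with vector $\Psi(p)|_Q$. The same condition says that $\alpha d'p$ is good for $y$.

Thus $\alpha$ is cut into the same segments, with the same signatures, in $x$ and in $y$. The same holds for $\beta$. A one-letter segment is replaced by itself. Therefore $\tau_P(x)=\alpha'c'\beta'$ and $\tau_P(y)=\alpha'd'\beta'$ with $\Psi(\alpha')=\Psi(\alpha)$. So $\tau_P$ is a $P$-solution. ∎

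### 5.3 From formulas to edit systems

Let $\varphi$ be a formula with $m$ filters whose languages form an acyclic family. After introducing fresh variables, every atom that mentions a sequence has one of the forms
$$x=y,\quad y=\mathsf{filter}_e(x),\quad y=x[i\to u],\quad u=\mathsf{nth}(x,i),\quad n=\mathsf{seqlen}(x).\tag{2}$$
Here sequence constants and singletons have been expressed by reads and lengths.

For each write, guess whether its index is negative, too large or in range. In the first two cases, replace it by an equality and a linear constraint. In the third, introduce a string variable $u'$ for the overwritten element.

The *type* of a string is the set of filters that it matches. It is determined by the least intersection of filter languages containing the string, so at most $m^2+1$ types occur by Lemma 1. Add $m^2+1$ fresh string variables. Guess which string variables are equal and identify them. Let $\Gamma$ be the resulting set of string variables. Guess a type for each and assert it by memberships and non-memberships. For each filter $e$, let $Q_e\subseteq\Gamma$ consist of the variables whose type contains $e$.

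We may now regard sequences as words over $\Gamma$, with $\mathsf{filter}_e$ acting as $\pi_{Q_e}$. A solution in this sense gives a solution of $\varphi$ by evaluating the letters. Conversely, given a solution of $\varphi$, map each element to the variable having that value if there is one, and otherwise to a variable of the same type. For suitable guesses and values of the fresh variables, this map is defined and preserves (2).

If the guessed types are realisable, the sets $Q_e$ form an acyclic family. Otherwise the string constraints are unsatisfiable and the guess will be rejected. Let $\mathcal K$ consist of $\Gamma$ and the sets $Q_e\cap Q_{e'}$, as in Lemma 1.

Introduce nonnegative integer variables for each $\vec n_x$, and a fresh vector $\vec v$ of them for each read and write. Translate the atoms as follows.

| Atom | Edit | Linear constraint |
|---|---|---|
| $x=y$ | $(\Gamma,x,y,0,\varepsilon,\varepsilon)$ | none |
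| $y=\mathsf{filter}_e(x)$ | $(Q_e,x,y,0,\varepsilon,\varepsilon)$ | $\vec n_y$ vanishes outside $Q_e$ |
| $y=x[i\to u]$ | $(\Gamma,x,y,\vec v,u',u)$ | $\sum_a\vec v(a)=i$ |
| $u=\mathsf{nth}(x,i)$ | $(\Gamma,x,x,\vec v,u,u)$ | $\sum_a\vec v(a)=i$ |
| $n=\mathsf{seqlen}(x)$ | none | $\sum_a\vec n_x(a)=n$ |

The atoms hold exactly when the words form a global solution for some values of the vectors satisfying these linear constraints. By Proposition 1, it remains to find integer values that satisfy all linear constraints, for which the string constraints are satisfiable and each $P\in\mathcal K$ has a $P$-solution.

### 5.4 Solving the local problems

For each $P$, the vectors $\vec n_x|_P$ and $\vec v|_P$ that admit a $P$-solution are the costs of a CEFA. It reads all the words in parallel, padded to a common length, and counts their letters. For each edit it guesses the end of $\alpha$ and counts the letters of $\alpha$. It then checks (1) with a buffer of one letter, since the two copies of $\beta$ are offset by at most one position.

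If $\varphi$ does not use $\mathsf{strcat}$, merge string variables that are asserted equal. Each remaining variable is then handled by a product of subset automata with a register for its length. If $\varphi$ uses $\mathsf{strcat}$, it does not use $\mathsf{strlen}$, and the string constraints are independent of the integers. They are then word equations with regular memberships and non-memberships, whose satisfiability is in PSPACE [9].

We thus have polynomially many linear constraints and CEFAs. Each CEFA has polynomially many registers, updates in $\{0,1\}$, and $N\le2^{\mathrm{poly}}$ states. Its transitions can be tested in polynomial space. A standard argument now bounds the integers.

Cut an accepting run at the first visit to each state, and remove simple cycles inside the parts for as long as possible. The remaining run has length at most $N^2$ and visits the same states. Each removed cycle can be reinserted any number of times. So the original cost lies in a linear set of costs whose base and periods have entries at most $N^2$. There are at most exponentially many distinct periods.

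Substituting these linear sets into the linear constraints gives, after the usual normalisation, a system of polynomially many equations over $\mathbb N$. Its coefficients and its number of unknowns are at most $2^{\mathrm{poly}}$. A solvable system of $r$ equations in $t$ unknowns over $\mathbb N$, with coefficients and right-hand sides bounded in absolute value by $b$, has a solution bounded by $t(rb)^{2r+1}$ [19]. Hence integer values with polynomially many bits suffice.

The algorithm guesses these values and then guesses a run of each CEFA, one transition at a time. By Savitch's theorem, this proves Theorem 1(1). ∎

Since edits allow $c=\varepsilon$ or $d=\varepsilon$, the procedure also supports inserting or deleting one element at a given index.

## 6 Every Cycle Defines Multiplication

We prove Theorem 1(2). Fix a cycle $a_1,\dots,a_k$, $Q_1,\dots,Q_k$ in $\mathcal F$. Regard the strings $a_i$ as the letters of an alphabet $\Gamma$, and write sequences as words and $\mathsf{seqlen}(x)$ as $|x|$. Let $f_i$ be the filter for $Q_i$. On $\Gamma^*$, it is the projection onto the *edge* $\{a_i,a_{i+1}\}$.

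Call a relation *definable* if it is expressed by a formula that uses only $\mathsf{write}$, $\mathsf{seqlen}$ and the $f_i$, with existentially quantified auxiliary variables.

*Insertion.* For $\ell\in\{a_i,a_{i+1}\}$, consider
$$0\le j\le|x|\ \wedge\ |z|=|x|+1\ \wedge\ z[j\to a_{i+2}]=z\ \wedge\ f_i(z)=x\ \wedge\ y=z[j\to\ell].$$
The filter removes position $j$ of $z$, and by the length constraint it removes nothing else. So the formula says that all elements of $x$ lie in $Q_i$, and that $y$ is $x$ with $\ell$ inserted at position $j$. By iteration, we can define the insertion $\mathsf{ins}(x,j,u)$ of any fixed word $u$ over the edge.

*Powers.* For such a word $u\ne\varepsilon$ and $n\ge0$, the equation
$$\mathsf{ins}(x,j,u)=\mathsf{ins}(x,j+n|u|,u)$$
says that the factor of length $n|u|$ at position $j$ commutes with $u$, and hence equals $u^n$. Fixing $|x|$ as well, we can define $x=u_1^{n_1}\cdots u_r^{n_r}$. Here the $u_j$ are fixed words over one edge, and the $n_j$ are variables.

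*Counting.* The constraints $f_{i-1}(f_i(x))=a_i^{n_i}$ for all $i$, together with $|x|=\sum_i n_i$, say that $x\in\Gamma^*$ and $|x|_{a_i}=n_i$. From now on, all sequences range over $\Gamma^*$, and we use letter counts freely.

These constructions shift a word by a constant amount only. Going once around the cycle gives a shift by a variable amount. Put $a=a_1$, $b=a_2$ and $c=a_3$. For $x\in\{a,b\}^*$, let $\bar x$ be $x$ with every $a$ replaced by $c$.

**Lemma 3.** *The following relation $\mathsf{Pad}(x,p,q,w)$ is definable: $x\in\{a,b\}^*$ begins and ends with $a$, $p,q\ge0$, and $w=c^p\,\bar x\,c^q$.*

*Proof.* The conditions on $x$ are expressed by $f_1(x)=x$, $|x|\ge1$ and $x[0\to a]=x=x[|x|-1\to a]$. Let $N=|x|_a$ and $M=p+N+q$. Require $p,q\ge0$ and the existence of $z,z'\in\Gamma^*$ such that
$$\begin{aligned}
f_1(z)&=x, & f_1(z')&=x,\\
f_2(z)&=w, & f_2(z')&=w,\\
f_i(z)&=(a_{i+1}a_i)^M, & f_i(z')&=(a_ia_{i+1})^M\qquad(3\le i<k),\\
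f_k(z)&=a_k^p(a\,a_k)^Na_k^q, & f_k(z')&=a_k^p(a_k\,a)^Na_k^q.
\end{aligned}$$

Suppose $w=c^p\bar xc^q$. Let $d=a_ka_{k-1}\cdots a_3$, and let $d'$ be its reversal. Obtain $z$ from $x$ by replacing each $a$ with $ad$, prepending $d^p$ and appending $d^q$. Obtain $z'$ by replacing each $a$ with $d'a$, prepending $d'^p$ and appending $d'^q$. These words satisfy the constraints.

Conversely, suppose the constraints hold. Then $w\in\{b,c\}^*$, $|w|_b=|x|_b$ and $|w|_c=M$. Fix $t$ with $1\le t\le|x|_b$. Let $g$ be the number of $a$'s before the $t$-th $b$ of $x$, and let $h$ be the number of $c$'s before the $t$-th $b$ of $w$. Since $x$ begins and ends with $a$, we have $0<g<N$.

The prefix $s$ of $z$ before its $t$-th $b$ has $g$ letters $a$ and $h$ letters $c$. The left column gives
$$h=|s|_{a_3}\le|s|_{a_4}\le\dots\le|s|_{a_k}\le p+g.$$
The last inequality holds because $s$ ends before the $(g+1)$-th $a$, which is preceded by $p+g$ letters $a_k$. For the corresponding prefix $s'$ of $z'$, the right column gives
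$$h=|s'|_{a_3}\ge|s'|_{a_4}\ge\dots\ge|s'|_{a_k}\ge p+g,$$
because $s'$ contains the $g$-th $a$. Hence $h=p+g$ for every $t$. Together with the letter counts of $w$, this gives $w=c^p\bar xc^q$. ∎

**Proposition 2.** *The relation $r=nm$ on positive integers is definable.*

*Proof.* Use the formula
$$\begin{gathered}\mathsf{Pad}(x,n,0,w)\ \wedge\ \mathsf{Pad}(x,0,n,w')\ \wedge\ \mathsf{ins}(w,n,b)=\mathsf{ins}(w',|x|,b)\\ \wedge\ |x|_b=m-1\ \wedge\ |x|_a=r.\end{gathered}$$
The third conjunct says that $c^nb\,\bar x=\bar x\,bc^n$. Appending $b$ shows that $\bar xb$ commutes with $c^nb$. The word $\bar xb$ ends in $b$ and contains $m$ letters $b$, so it equals $(c^nb)^m$. Thus $r=nm$. Conversely, if $r=nm$, then $x=(a^nb)^{m-1}a^n$ is a witness. ∎

Every polynomial equation over the positive integers can be written as a conjunction of linear equations and products. By Matiyasevich's theorem [17], every recursively enumerable set of positive integers is therefore definable. This proves Theorem 1(2), and shows that undecidability holds for a fixed formula with one integer constant as input. ∎

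## 7 Classifying the Operations

We prove Theorem 2.

### 7.1 The decidable fragments

The case $B=\{\mathsf{nth},\mathsf{seqlen},\mathsf{write}\}$ is Theorem 1(1) with $\mathcal F=\emptyset$. We reduce the other two cases, in nondeterministic polynomial time, to string and linear constraints of the kind solved in Section 5.4.

*Sequence concatenation.* Name the string inside each singleton or constant by a variable. Guess which of these variables are equal and identify them. The sequence atoms become word equations whose letters are these variables, and we add them as a separate system, solvable in PSPACE [9]. A solution over these letters gives an actual solution by evaluation. An actual solution gives one over these letters by erasing all other elements.

*Filters without writes.* Here the filters are arbitrary. Take a solution of a formula in the form (2) without writes. Call a pair $(u,r)$ a *thread*; it stands for the $r$-th occurrence of the string $u$ in each sequence that has one.

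Give each thread a multiplicity $\mu\ge0$, and replace each of its occurrences by $\mu$ copies. This preserves equalities and filter equations, since a filter keeps all occurrences of $u$ or none. Every length, and every index of a read position, is a sum of multiplicities with coefficients in $\{0,1\}$.

Keep multiplicity $1$ for the threads that are read. Preserving all lengths and read indices then amounts to $d\le|\varphi|$ linear equations in the other multiplicities, with the all-ones vector as a solution. A solvable system of $d$ equations over $\mathbb N$ with coefficients in $\{0,1\}$ has a solution with at most $2d\log_2(4d)$ nonzero entries [10]. So polynomially many threads suffice.

Give each thread a string variable, a guessed type and a variable for its multiplicity. Guess the ordered list of threads in each sequence, and a thread of multiplicity $1$ for each read. Check the equalities and filter equations on these lists. What remains are linear constraints and string constraints.

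### 7.2 The undecidable fragments

A set $O$ not covered above contains one of $\mathsf{split}$, $\mathsf{matchAll}$, $\mathsf{join}$, $\mathsf{subseq}$, or one of six pairs: $\{\mathsf{filter},\mathsf{write}\}$, $\{\mathsf{strcat},\mathsf{strlen}\}$, or $\mathsf{seqcat}$ with one of $\mathsf{seqlen},\mathsf{nth},\mathsf{write},\mathsf{filter}$. Some reductions below try finitely many cases, which suffices for undecidability. Let $0,1,\flat,\sharp,\dagger$ be letters of $\Sigma$.

*Filter and write.* Apply Section 6 to a cycle of length three on strings $a,b,c\ne\sharp$. Restrict every sequence variable by $x=\mathsf{filter}_{a+b+c}(x)$. Then $n=\mathsf{seqlen}(x)$ holds iff either $n=0$ and $x=()$, or
$$n\ge1\ \wedge\ x[n\to\sharp]=x\ \wedge\ \mathsf{filter}_\sharp(x[n-1\to\sharp])=(\sharp).$$
So $\mathsf{seqlen}$ can be eliminated.

*Split, matchAll and join.* Let $(g_i,h_i)_{i=1}^r$ be an instance of Post's correspondence problem over $\{0,1\}$. Give index $i$ the *tag* $t_i=\flat^i\sharp$. Let $\hat g$ be $g$ with $\dagger$ after each letter. The instance is solvable iff there are strings
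$$u\in\dagger\Big(\sum_i t_i\dagger\hat g_i\Big)^+,\qquad u'\in\dagger\Big(\sum_i t_i\dagger\hat h_i\Big)^+$$
with the same list of bits and the same list of tags. Each of the three operations can compare these lists.

- $\mathsf{matchAll}$ extracts them with the expressions $0+1$ and $\flat^+\sharp$.
- $\mathsf{split}$ extracts them, with an empty string at each end, using $\dagger(\flat^+\sharp\dagger)^*$ and $\dagger((0+1)\dagger)^*$.
- The formula $v=\mathsf{join}_\ell(x)\wedge v'=\mathsf{join}_\varepsilon(x)\wedge v'\in(\Sigma\setminus\{\ell\})^*$ says that $v'$ is $v$ with the letter $\ell$ erased. Iterating gives the projections onto $\{0,1\}$ and $\{\flat,\sharp\}$.

*The remaining six cases.* Gambhir [12] proved that satisfiability of conjunctions of word equations and length equalities over $\{0,1\}$ is undecidable. Letting variables range over a larger alphabet does not change satisfiability, since extra letters can be mapped to $0$. This settles $\{\mathsf{strcat},\mathsf{strlen}\}$ and $\{\mathsf{seqcat},\mathsf{seqlen}\}$. The others follow by defining the missing operations.

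- With $\mathsf{seqcat}$ and $\mathsf{nth}$, we have $n=|x|$ iff $\mathsf{nth}(x\cdot(0),n)=0$ and $\mathsf{nth}(x\cdot(1),n)=1$.
- With $\mathsf{seqcat}$ and $\mathsf{write}$, we have $n=|x|$ iff $(x\cdot(0))[n\to1]=x\cdot(1)$.
- With $\mathsf{seqcat}$ and $\mathsf{filter}$, require $x=\mathsf{filter}_{0+1}(x)$. Take $z$ with $z\cdot(0,1)=(0,1)\cdot z$ and $\mathsf{filter}_1(z)=\mathsf{filter}_1(x)$. Then $\mathsf{filter}_0(x)\cdot\mathsf{filter}_0(z)$ consists of $|x|$ zeros, so lengths can be compared.
- With $\mathsf{subseq}$, first guess and eliminate the empty variables. For nonempty sequences, $n=|x|$ iff $x[0,n]=x$ and $x[n-1,1]$ is defined. Moreover, $x=y\cdot z$ iff $|x|=|y|+|z|$, $x[0,|y|]=y$ and $x[|y|,|z|]=z$. ∎

## 8 Related work

**String constraint solving.** The decision procedure of [13] builds on straight-line string constraints [16] and CEFAs [6]. The chain-free and weakly chaining fragments of Abdulla et al. [1] go further. They allow certain cycles of length-preserving relations and solve them by a synchronous product, as we do within one view. Filters do not preserve length, so cycles through filters fall outside these fragments. Abdulla et al. also show that chain-freeness is the best criterion that ignores which transducers are used. Theorem 1 is an exact criterion of the opposite kind: it restricts the operations and allows any pattern of equalities.

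**Word equations.** Word equations become undecidable with letter counting [5], with erasing functions [8], or with length constraints [12]. These results use concatenation of variables, which is absent from Theorem 1(2). Obtaining multiplication by counting letters in $(a^nb)^m$ is a familiar idea from this line of work. Our contribution is to force such words with filters and single-element writes. The reductions from Post's problem in Section 7.2 follow a standard pattern.

**Arrays, sequences and sets.** The extensional theory of arrays is decidable [20]. Jeż et al. [14] decide sequence equations with regular constraints, and treat transducers such as filter under the straight-line restriction. Mohamed et al. [18] obtain undecidability for sets with unrestricted filter predicates; our lower bound needs only three fixed two-element predicates. Our use of sparse integer solutions in Section 7.1 follows Kuncak and Rinard [15].

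**Acyclicity.** Acyclic hypergraphs characterise when local consistency implies global consistency for relations [4] and for bags [2]. Lemma 2 is an analogue for words, and we do not claim it as new. Proposition 1 extends the principle from given projections to systems of equations between them, whose local solutions need not be compatible.

## 9 Conclusion

We have determined when the straight-line restriction of $\mathsf{SeqStr}$ can be removed, both in terms of the operations used and, for the core with read, write, length and filter, in terms of the filter predicates. For this core, acyclic predicates give a PSPACE procedure, and every cycle gives undecidability. The procedure reduces to CEFAs and linear arithmetic, which existing solvers already support. We have not implemented it.
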